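\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}

\title{A sharp Janson-type inequality for all decreasing events and its applications to Poisson approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_v, v\in V,$ be finitely many events having a (strong) dependency graph. Let $Y$ be the set of those $v$ for which $A_v$ occurs, and let $Z$ contain each $v$ independently with probability $1-e^{-\P[A_v]}$. We prove that
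\[ \P[Y\in\D]\leq e^{(b_1+b_2)/2}\,\P[Z\in\D] \]
for every family $\D$ that is closed under taking subsets, where $b_1$ and $b_2$ are the two parameters of the Chen--Stein method. The events $A_v$ need not be monotone or rare, and neither coefficient $1/2$ can be lowered. When the probabilities in each closed neighbourhood sum to at most $1/4$, we also prove a reverse inequality. The two bounds form a multiplicative counterpart, for decreasing events, of the Chen--Stein approximation of $Y$ by $Z$. As an application, we compare the copies of a fixed graph in a sparse random graph with independent copies, at the scale of large deviations.
\end{abstract}

\noindent\emph{Keywords}: Janson's inequality; Suen's inequality; Chen--Stein method; dependency graph; stochastic domination

\section{Introduction}\label{intro}

Janson's inequality says that weakly dependent events are not much more likely than independent ones to fail all at once. The aim of this article is to show that the same is true, with an optimal error factor, of \emph{every} decreasing property of the set of events that occur. We first fix some notation.

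Let $G=(V,E)$ be a finite loopless graph. We write $N(v)$ for the set of neighbours of $v$, and $N[v]=N(v)\cup\{v\}$. A set of vertices is \emph{independent} if it spans no edge, and $\mathcal I(G)$ is the family of such sets, the empty set included. A function $F$ on the subsets of $V$ is \emph{decreasing} if $F(A)\geq F(B)$ whenever $A\subseteq B$. A \emph{down-set} is a family of subsets whose indicator function is decreasing.

\begin{definition}[Dependency graph]\label{dep}
The graph $G$ is a \emph{dependency graph} for the $0/1$ random variables $\{Y_v\}_{v\in V}$ if the families $\{Y_v\}_{v\in A}$ and $\{Y_v\}_{v\in B}$ are independent whenever $A,B\subseteq V$ are disjoint and no edge joins $A$ to $B$.
\end{definition}

This is the strong form of the notion, as used in \cite{Suen, JansonSuen}. Throughout, $\{Y_v\}_{v\in V}$ are indicators with dependency graph $G$. We set $Y=\{v:Y_v=1\}$, $p_v=\E[Y_v]$, $m_{uv}=\E[Y_uY_v]$ and
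\[ \mu=\sum_v p_v,\qquad b_1=\sum_v\sum_{u\in N[v]}p_up_v,\qquad b_2=\sum_v\sum_{u\in N(v)}m_{uv},\qquad b=b_1+b_2 . \]
We also set $\delta_v=\sum_{u\in N[v]}p_u$, $\delta=\max_v\delta_v$ and $p^A=\prod_{v\in A}p_v$. For $\theta\in[0,1]$, let $Z_\theta$ be the random set that contains each $v$ independently with probability $1-e^{-\theta p_v}$, and let $Z=Z_1$. Thus $Z$ is the support of a Poisson process on $V$ with the same intensity as $Y$.

Let us recall the two classical ways of comparing $Y$ with $Z$. The first is the Chen--Stein method \cite{Chen}. Arratia, Goldstein and Gordon \cite{AGG} showed that
\begin{equation}\label{agg}
\big|\P[Y\in\mathcal A]-\P[Z\in\mathcal A]\big|\leq 2(b_1+b_2)
\end{equation}
for every family $\mathcal A$. The error is additive, so the bound is empty once $b\geq 1/2$. The second is Janson's inequality \cite{JLR, Janson, RW}. If the events are increasing subsets of a product space $\{0,1\}^n$, then
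\begin{equation}\label{janson}
\P[Y=\emptyset]\leq e^{b_2/2}\,\P[Z=\emptyset]=e^{-\mu+b_2/2}.
\end{equation}
Without monotonicity one has Suen's inequality \cite{Suen}, which in the version of Janson \cite{JansonSuen} gives \eqref{janson} with $b_2$ replaced by $b_2e^{2\delta}$. Here the error is multiplicative and large values of $b$ are allowed. However, these inequalities and their lower tail versions concern only the \emph{number} of events that occur.

Pelekis, Ramon and Wang \cite{PRW} studied correlation bounds under a dependency graph through H\"older-type inequalities. They compared these bounds with Janson's, and showed by an example that graph-dependent variables need not be functions of independent ones in the way the graph suggests. We show that, as far as decreasing properties are concerned, graph-dependent events can nevertheless always be replaced by independent ones, at the price of a factor $e^{b/2}$. The results are stated in Section \ref{results} and proved in Section \ref{proofs}. Section \ref{graphs} treats random graphs.

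\section{Results}\label{results}

\subsection{Poisson comparison inequalities}

Our main result requires nothing beyond a dependency graph.

\begin{theorem}\label{upper}
Let $\{Y_v\}_{v\in V}$ be indicators having a dependency graph $G$. Then, for every decreasing function $F:2^V\to[0,\infty)$,
\[ \E[F(Y)]\;\leq\; e^{-\mu+(b_1+b_2)/2}\sum_{I\in\mathcal I(G)}p^I F(I)\;\leq\; e^{(b_1+b_2)/2}\,\E[F(Z)]. \]
\end{theorem}

An inequality in the other direction needs some hypothesis, because $\P[Y=\emptyset]$ may vanish. A standard condition from the Lov\'asz local lemma suffices.

\begin{theorem}\label{lower}
Let $\{Y_v\}_{v\in V}$ be indicators having a dependency graph $G$, and assume that $\delta\leq 1/4$. Then, for every decreasing function $F:2^V\to[0,\infty)$,
\[ \E[F(Y)]\geq \exp\left(-\frac{b_1+b_2}{2(1-2\delta)^2}\right)\E[F(Z)]. \]
\end{theorem}

Hence, as $\delta\to0$,
\[ \big|\ln\P[Y\in\D]-\ln\P[Z\in\D]\big|\leq\left(\tfrac12+o(1)\right)(b_1+b_2) \]
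uniformly over non-empty down-sets $\D$, however large $b$ may be. This is \eqref{agg} with logarithms of probabilities in place of probabilities. The constants are optimal on both sides.

\begin{proposition}\label{sharp}
For all $\beta_1,\beta_2\geq0$ there is a sequence of families of indicators, with dependency graphs and down-sets $\D^+,\D^-$, along which $b_1\to\beta_1$, $b_2\to\beta_2$, $\delta\to0$ and
\[ \frac{\P[Y\in\D^{\pm}]}{\P[Z\in\D^{\pm}]}\longrightarrow e^{\pm(\beta_1+\beta_2)/2}. \]
\end{proposition}

Theorem \ref{upper} can be restated as a coupling.

\begin{corollary}\label{coupling}
Under the hypothesis of Theorem \ref{upper}, one can define jointly with $Y$ a random set $I\subseteq Y$, independent in $G$, such that
\[ \P[I\in\mathcal A]\leq e^{b/2}\,\P[Z\in\mathcal A]\quad\text{for every family }\mathcal A,\qquad\text{and}\qquad \E|Y\setminus I|\leq\sqrt{\mu b}. \]
\end{corollary}

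Let us comment on the closest earlier work. In the setting of \eqref{janson}, Spencer \cite{Spencer} (see also \cite[Chapter 8]{AS}) bounded the probability that a maximal family of pairwise non-adjacent occurring events has a given size by a corrected Poisson probability. The sum over $\mathcal I(G)$ in Theorem \ref{upper} is in the same spirit. In the same setting, Janson and Warnke \cite{JW} gave lower bounds for the lower tail of $|Y|$, and Mousset et al.\ \cite{MNPS} gave refined expansions of $\ln \P[Y=\emptyset]$. Riordan \cite{Riordan} and Heckel \cite{Heckel} coupled the cliques of a random graph with a binomial random hypergraph. Their couplings succeed with probability $1-o(1)$, and they address typical behaviour that our bounds do not reach when $b$ is large. We are not aware of an earlier multiplicative comparison covering all down-sets, even in the setting of \eqref{janson}.

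The proofs borrow several familiar ideas. Differentiation with respect to a thinning parameter comes from Janson's proofs \cite{Janson, JansonSuen}, the treatment of adjacent pairs from Suen's inequality, and the proof of Theorem \ref{lower} combines the Chen--Stein method with the usual induction behind the local lemma \cite{EL}. The main new ingredient is a thinning that proceeds at a different, decreasing speed at each vertex. It removes all factors of the form $e^{\delta}$ from Theorem \ref{upper} without any loss in the constants.

\subsection{Applications}

\subsubsection{Dependency graphs}

When $b$ is large one may thin the events first. This gives the first part of the next result. The second part is the special case of counting, where no term in $\delta$ appears.

\begin{corollary}\label{tails}
Under the hypothesis of Theorem \ref{upper}, every down-set $\D$ and every $\theta\in[0,1]$ satisfy
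\[ \P[Y\in\D]\leq e^{\theta^2b/2}\,\P[Z_\theta\in\D]. \]
Moreover $b_1\leq\mu+b_2$, and if $\mu>0$ then, for $t\geq0$,
\[ \P\big[|Y|\leq\mu-t\big]\leq\exp\left(-\frac{t^2}{2(\mu+b_1+b_2)}\right)\leq\exp\left(-\frac{t^2}{4(\mu+b_2)}\right). \]
\end{corollary}

Theorem \ref{upper} also gives $\P[Y=\emptyset]\leq e^{-\mu+(b_1+b_2)/2}$. In \cite{PRW}, inequality \eqref{janson} is quoted for an arbitrary dependency graph. In that generality it is false, so the term $b_1$ cannot simply be dropped even for this one event.

\begin{example}\label{prism}
Let $(\alpha,\beta)$ equal $(0,0)$ with probability $1/2$, equal $(i,i)$ with probability $6/100$ for each $i\in\{1,\ldots,5\}$, and equal $(i,j)$ with probability $1/100$ for each pair of distinct $i,j\in\{1,\ldots,5\}$. Consider the ten events $A_i=\{\alpha=i\}$ and $B_i=\{\beta=i\}$, $1\le i\le 5$, each of probability $1/10$. Let the $A_i$ form one clique, let the $B_i$ form another, and join $A_i$ to $B_i$.

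Two disjoint non-empty sets with no edge between them lie in different cliques and use different indices. The events within a clique are disjoint, and $A_i$ is independent of $B_j$ for $i\neq j$, so this is a dependency graph. Here $\mu=1$ and $b_2=0.6$, whereas $\P[Y=\emptyset]=1/2>e^{-0.7}$.
\end{example}

More generally, any upper bound for decreasing functions of independent indicators carries over to graph-dependent ones. We illustrate this with Finner's inequality \cite{Finner}. A \emph{fractional matching} of a hypergraph $(V,\mathcal E)$ is a function $\phi:\mathcal E\to[0,1]$ with $\sum_{e\ni v}\phi(e)\leq1$ for all $v$. Finner's inequality states that $\E\big[\prod_e f_e^{\phi(e)}\big]\leq\prod_e\E[f_e]^{\phi(e)}$ whenever $\{X_v\}_{v\in V}$ are independent and each $f_e\geq0$ is a function of $\{X_v\}_{v\in e}$. Applying it to $Z$, after Theorem \ref{upper}, we obtain the following.

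\begin{corollary}
Assume the hypothesis of Theorem \ref{upper}. Let $\phi$ be a fractional matching of any hypergraph $(V,\mathcal E)$, and let $F_e:2^e\to[0,\infty)$ be decreasing for each $e\in\mathcal E$. Then
\[ \E\left[\prod_{e\in\mathcal E}F_e(Y\cap e)^{\phi(e)}\right]\leq e^{b/2}\prod_{e\in\mathcal E}\big\{\E[F_e(Z\cap e)]\big\}^{\phi(e)}. \]
\end{corollary}

\subsubsection{Hypergraph-correlated random variables}

Following \cite{PRW}, indicators indexed by the edges of a hypergraph $\mathcal H$ are \emph{$\mathcal H$-correlated} if there are independent random variables at the vertices of $\mathcal H$ such that each indicator is a function of the variables in its own edge. The intersection graph of $\mathcal H$ is then a dependency graph. Our bounds therefore apply, and they involve neither the sizes of the edges nor the nature of the functions.

For instance, let $\mathbb I$ contain the vertices of $\mathcal H$ independently, and let $Y$ be the set of edges contained in $\mathbb I$. A problem considered in \cite{PRW} is to bound the probability that $Y$ is empty. In this case $m_{ef}\geq p_ep_f$, so $b_1\leq b_2+\sum_ep_e^2$, and Theorem \ref{upper} yields
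\[ \P[Y\in\D]\leq\exp\Big(b_2+\frac12\sum_ep_e^2\Big)\,\P[Z\in\D] \]
for every down-set $\D$. In words, a random \emph{induced} subhypergraph is compared with one whose \emph{edges} are chosen independently. The property $\D$ may be that of having a small matching number, a small chromatic number, or no large component. Section \ref{graphs} gives applications of this kind.

\section{Proofs - dependency graphs}\label{proofs}

For $x\in[0,1]^V$, let $Y^x$ be obtained from $Y$ by keeping each $v\in Y$ with probability $x_v$, independently, and let $Y_v^x$ be the indicator of $v\in Y^x$. These indicators have dependency graph $G$ and means $x_vp_v$, and $\E[Y^x_uY^x_v]=x_ux_vm_{uv}$ for $u\neq v$. If $F$ is decreasing then $\E[F(Y)]\leq\E[F(Y^x)]$. We write $A+v$ and $A-v$ for $A\cup\{v\}$ and $A\setminus\{v\}$. For any $F$, the quantity $\E[F(Y^x)]$ is affine in each $x_v$, and
\begin{equation}\label{derivative}
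\frac{\partial}{\partial x_v}\E[F(Y^x)]=\E\Big[Y_v\big(F(Y^x+v)-F(Y^x-v)\big)\Big].
\end{equation}
Vertices with $p_v=0$ may be deleted. For the others we set
\[ d_v=\frac1{p_v}\sum_{u\in N(v)}m_{uv},\qquad\text{so that}\qquad b_1=\sum_vp_v\delta_v,\quad b_2=\sum_vp_vd_v . \]

We begin with a reduction.

\begin{lemma}\label{reduction}
It suffices to prove the first inequality of Theorem \ref{upper} when $p_v>0$ and $\delta_v+d_v\leq1$ for all $v$.
\end{lemma}

\begin{proof}
Assume that all $p_v$ are positive. Let $Q(x)$ be the value of $\mu-b/2$ for $Y^x$, that is,
\[ Q(x)=\sum_vx_vp_v-\frac12\sum_v\sum_{u\in N[v]}x_ux_vp_up_v-\frac12\sum_v\sum_{u\in N(v)}x_ux_vm_{uv}. \]
Let $x$ maximise $Q$ over $[0,1]^V$. If $x_v>0$ then
\[ 0\leq\frac{\partial Q}{\partial x_v}(x)=p_v(1-\delta_v'-d_v'), \]
where $\delta'_v$ and $d'_v$ are the parameters of $Y^x$. Thus $Y^x$, restricted to the vertices with $x_v>0$, falls under the special case. Since $F\geq0$, we get
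\[ \E[F(Y)]\leq\E[F(Y^x)]\leq e^{-Q(x)}\sum_{I\in\mathcal I(G)}x^Ip^IF(I)\leq e^{-Q(1,\ldots,1)}\sum_{I\in\mathcal I(G)}p^IF(I). \qedhere \]
\end{proof}

Until the end of the proof of Theorem \ref{upper} we assume the conditions of Lemma \ref{reduction}. We reveal $Y$ gradually, keeping vertex $v$ with probability $t_v(s)$ at time $s\in[0,1]$. Define
\[ \gamma_v(s)=\sum_{w\in N[v]}p_w\Big(s-\frac{d_ws^2}{2}\Big),\qquad t_v(s)=\int_0^se^{-\gamma_v(r)}\,dr,\qquad \tau_v(s)=e^{\gamma_v(s)}t_v(s), \]
and
\[ q_v(s)=p_vt_v(s)-\sum_{u\in N(v)}m_{uv}\int_0^s\tau_u(r)\,dr . \]
Since $d_w\leq1$, each $\gamma_v$ is increasing and concave on $[0,1]$, and $0\leq\gamma_v(s)\leq\delta_vs\leq1$. In particular $0\leq t_v(s)\leq s\leq\tau_v(s)$. For $U\subseteq V$ let $q_U=\sum_{v\in U}q_v$.

\begin{lemma}\label{schedule}
The functions above have the following properties.
\begin{itemize}
\item[(i)] For all $U,T\subseteq V$ we have $q_{U\setminus\bigcup_{v\in T}N[v]}\geq q_U-\sum_{v\in T}\gamma_v$ on $[0,1]$.
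\item[(ii)] $q_V(1)\geq\mu-(b_1+b_2)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
From $t_w(s)\leq s$ and $\tau_u(r)\geq r$ we get $q_w(s)\leq p_w(s-d_ws^2/2)$. The right-hand side is non-negative, and its sum over $w\in N[v]$ is $\gamma_v(s)$. This gives (i).

For (ii), fix $s\in(0,1]$ and write $\gamma=\gamma_v(s)\in(0,1]$. Concavity gives $\gamma_v(r)\geq\gamma r/s$ for $r\leq s$. Therefore
\[ \tau_v(s)\leq s\,\frac{e^\gamma-1}{\gamma}\leq s\Big(1+\frac\gamma2+\frac{\gamma^2}4\Big)\leq s+\frac{\delta_vs^2}2+\frac{\gamma^2}4, \]
where we used $\sum_{k\geq2}1/(k+1)!=e-5/2<1/4$. On the other hand,
\[ e^{-\gamma}\geq1-\gamma+\frac{\gamma^2}2-\frac{\gamma^3}6\geq1-\gamma+\frac{\gamma^2}3 . \]
As $d_v\leq1$, it follows that
\begin{equation}\label{pointwise}
e^{-\gamma_v(s)}-d_v\tau_v(s)\geq1-\gamma_v(s)-d_vs-\frac{d_v\delta_vs^2}2 .
\end{equation}
Exchanging the order of summation gives the two identities
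\[ q_V'(s)=\sum_vp_v\big(e^{-\gamma_v(s)}-d_v\tau_v(s)\big),\qquad \sum_vp_v\gamma_v(s)=sb_1-\frac{s^2}2\sum_vp_vd_v\delta_v . \]
Multiply \eqref{pointwise} by $p_v$ and sum over $v$. The terms in $s^2$ cancel, and we obtain $q_V'(s)\geq\mu-s(b_1+b_2)$. Integrating over $[0,1]$ proves (ii).
\end{proof}

For $U\subseteq V$ and a decreasing function $F\geq0$, set
\[ \varphi_U^F(s)=\E\big[F(Y^{t(s)}\cap U)\big],\qquad h_U^F(s)=\sum_{I\in\mathcal I(G),\,I\subseteq U}s^{|I|}p^IF(I). \]
The function $F_v(A)=F(A+v)$ is again decreasing and non-negative, and
\begin{equation}\label{hprime}
\frac{d}{ds}h_U^F=\sum_{v\in U}p_v\,h^{F_v}_{U\setminus N[v]} .
\end{equation}
Notice also that $\varphi^F_U$ decreases, and $h_U^F$ increases, when $U$ is enlarged.

\begin{lemma}\label{comparison}
For every $U\subseteq V$ and every decreasing $F\geq0$ we have $\varphi_U^F\leq e^{-q_U}h_U^F$ on $[0,1]$.
\end{lemma}

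\begin{proof}
We use induction on $|U|$, for all $F$ simultaneously. If $U$ is empty then both sides equal $F(\emptyset)$. Otherwise fix $s$ and $v\in U$, and let $W=Y^{t(s)}\cap(U-v)$. We estimate the two terms that arise from \eqref{derivative}.

We have $F(W+v)\leq F_v(W\setminus N[v])$, and $Y_v$ is independent of $W\setminus N[v]$. Hence
\begin{equation}\label{plus}
\E[Y_vF(W+v)]\leq p_v\,\varphi^{F_v}_{U\setminus N[v]} .
\end{equation}
Next, writing $N[u,v]=N[u]\cup N[v]$, we claim that
\[ F(W)\geq F(W\setminus N[v])-\sum_{u\in U\cap N(v)}Y_u^{t(s)}F(W\setminus N[u,v]). \]
If $W$ contains no neighbour of $v$, this is an equality. If it contains a neighbour $u$, then the term for $u$ alone is at least $F(W\setminus N[v])$, so the right-hand side is at most $0$. This proves the claim. Multiply it by $Y_v$ and take expectations. The pair $(Y_v,Y_u^{t(s)})$ is independent of $W\setminus N[u,v]$, and $\varphi^F_{U\setminus N[v]}\geq\varphi^F_U$, so
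\begin{equation}\label{minus}
\E[Y_vF(W)]\geq p_v\,\varphi_U^F-\sum_{u\in U\cap N(v)}t_um_{uv}\,\varphi^F_{U\setminus N[u,v]} .
\end{equation}

Let $a=\sum_{v\in U}p_vt_v'$. The chain rule, together with \eqref{derivative}, \eqref{plus} and \eqref{minus}, gives
\[ \frac{d}{ds}\varphi_U^F+a\,\varphi_U^F\leq\sum_{v\in U}e^{-\gamma_v}\Big(p_v\,\varphi^{F_v}_{U\setminus N[v]}+\sum_{u\in U\cap N(v)}t_um_{uv}\,\varphi^F_{U\setminus N[u,v]}\Big). \]
All index sets on the right are proper subsets of $U$. The induction hypothesis and Lemma \ref{schedule}(i) therefore yield
\[ \varphi^{F_v}_{U\setminus N[v]}\leq e^{-q_U+\gamma_v}\,h^{F_v}_{U\setminus N[v]},\qquad \varphi^F_{U\setminus N[u,v]}\leq e^{-q_U+\gamma_u+\gamma_v}\,h^F_U . \]
The factors $e^{\gamma_v}$ are cancelled by the speeds $e^{-\gamma_v}$. Using \eqref{hprime} and the identity $\sum_{u\in N(v)}m_{uv}\tau_u=p_vt_v'-q_v'$, we conclude that
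\[ \frac{d}{ds}\varphi_U^F+a\,\varphi_U^F\leq e^{-q_U}\Big(\frac{d}{ds}h_U^F+(a-q_U')\,h_U^F\Big)=\frac{d}{ds}\big(e^{-q_U}h_U^F\big)+a\,e^{-q_U}h_U^F . \]
So $\big(\varphi_U^F-e^{-q_U}h_U^F\big)\exp\big(\int_0^sa\big)$ is non-increasing in $s$. It vanishes at $s=0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Under the conditions of Lemma \ref{reduction}, Lemma \ref{comparison} and Lemma \ref{schedule}(ii) give
\[ \E[F(Y)]\leq\varphi_V^F(1)\leq e^{-q_V(1)}h_V^F(1)\leq e^{-\mu+b/2}\sum_{I\in\mathcal I(G)}p^IF(I). \]
By Lemma \ref{reduction}, this proves the first inequality in general. The second holds because $\P[Z=I]=e^{-\mu}\prod_{v\in I}(e^{p_v}-1)\geq e^{-\mu}p^I$.
\end{proof}

We turn to Theorem \ref{lower}. For $s\in[0,1]$, let $Y^s$ denote the thinning in which every $x_v$ equals $s$. The next lemma is the standard proof of the local lemma, written for a general decreasing function.

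\begin{lemma}\label{local}
Assume that $\delta\leq1/4$. Let $K\geq0$ be decreasing and set $\psi(U)=\E[K(Y^s\cap U)]$. Then $\psi(U)\geq(1-2p_w)\,\psi(U-w)$ whenever $w\in U\subseteq V$.
\end{lemma}

\begin{proof}
We use induction on $|U|$. We have
\[ \psi(U-w)-\psi(U)\leq\E\big[Y_wK(Y^s\cap(U-w))\big]\leq p_w\,\psi(U\setminus N[w]). \]
Removing the neighbours of $w$ from $U-w$ one at a time, the induction hypothesis gives
\[ \psi(U-w)\geq\psi(U\setminus N[w])\prod_{u\in N(w)}(1-2p_u)\geq(1-2\delta)\,\psi(U\setminus N[w])\geq\tfrac12\,\psi(U\setminus N[w]). \]
The two displays together give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $Z_{1-s}$ independent of $Y$ and of the thinning. For $A\subseteq V$ let $W_A=(Y^s\setminus A)\cup Z_{1-s}$, and set $\varphi(s)=\E[F(W_\emptyset)]$. Then $\varphi(0)=\E[F(Z)]$ and $\varphi(1)=\E[F(Y)]$. Let $D_v(A)=F(A)-F(A+v)$, so that $0\leq D_v\leq F$. Differentiating in the parameters of $Z_{1-s}$ and of $Y^s$ gives
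\[ \varphi'(s)=\sum_v\Big(p_v\,\E[D_v(W_\emptyset)]-\E[Y_vD_v(W_{\{v\}})]\Big). \]
Since $Y_v$ is independent of $W_{N[v]}$, the summand equals
\[ p_v\,\E\big[D_v(W_\emptyset)-D_v(W_{N[v]})\big]-\E\big[Y_v\big(D_v(W_{\{v\}})-D_v(W_{N[v]})\big)\big]. \]
The first difference vanishes unless $Y^s$ contains some $u\in N[v]$, and the second vanishes unless $Y^s$ contains some $u\in N(v)$. In either case the difference has absolute value at most $F(W_{N[u,v]})$, because $0\le D_v\le F$ and $F$ is decreasing. The pair $(Y_v,Y_u^s)$ is independent of $W_{N[u,v]}$, and so
\[ \varphi'(s)\geq-s\sum_v\Big(\sum_{u\in N[v]}p_up_v\,\E[F(W_{N[u,v]})]+\sum_{u\in N(v)}m_{uv}\,\E[F(W_{N[u,v]})]\Big). \]
Lemma \ref{local}, applied to $K(A)=\E[F(A\cup Z_{1-s})]$, yields
\[ \varphi(s)\geq\E[F(W_{N[u,v]})]\prod_{w\in N[u,v]}(1-2p_w)\geq(1-2\delta)^2\,\E[F(W_{N[u,v]})]. \]
Thus $\varphi'(s)\geq-sb(1-2\delta)^{-2}\varphi(s)$, and integration completes the proof.
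\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $G$ consist of $n$ cliques of size $n$ and $n$ single edges, with distinct components independent. In each clique let the events be pairwise disjoint, each of probability $p=\sqrt{\beta_1}\,n^{-3/2}$. In each single edge let the two events coincide and have probability $p'=\beta_2/(2n)$. For large $n$ this is possible, and $b_1=\beta_1+\beta_2^2/n$, $b_2=\beta_2$ and $\delta\to0$.

Let $\D^+$ consist of the sets with at most one vertex in each clique and none in the single edges. Then
\[ \P[Y\in\D^+]=(1-p')^n\to e^{-\beta_2/2},\qquad \P[Z\in\D^+]=\big(e^{-np}(1+n(e^p-1))\big)^ne^{-\beta_2}\to e^{-\beta_1/2-\beta_2}. \]
Let $\D^-$ consist of the sets with no vertex in the cliques and at most one in each single edge. Then
\[ \frac{\P[Y\in\D^-]}{\P[Z\in\D^-]}=\big((1-np)e^{np}\big)^n\cdot\frac{(1-p')^n}{\big(1-(1-e^{-p'})^2\big)^n}\to e^{-\beta_1/2}\,e^{-\beta_2/2}. \qedhere \]
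\end{proof}

\begin{proof}[Proof of Corollary \ref{coupling}]
Give each $A\subseteq V$ the supply $\P[Y=A]$, and give each $J\in\mathcal I(G)$ the capacity $e^{-\mu+b/2}p^J$. Allow mass to be sent from $A$ to $J$ when $J\subseteq A$. Given any family of sets $A$, apply Theorem \ref{upper} to the indicator of the down-set that it generates. This shows that its total supply is at most the total capacity that it can reach. By the max-flow min-cut theorem, all the supply can be routed. The flow is the joint law of a pair $(Y,I)$ with $I\subseteq Y$ and
\[ \P[I=J]\leq e^{-\mu+b/2}p^J\leq e^{b/2}\,\P[Z=J]\qquad\text{for all }J . \]
For $\lambda>0$, Jensen's inequality now gives
\[ e^{-\lambda\E|I|}\leq\E\big[e^{-\lambda|I|}\big]\leq e^{-\mu+b/2}\prod_v(1+e^{-\lambda}p_v)\leq e^{b/2-\lambda\mu+\lambda^2\mu/2}. \]
Hence $\mu-\E|I|\leq b/(2\lambda)+\lambda\mu/2$, and it remains to optimise over $\lambda$.
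\end{proof}

\begin{proof}[Proof of Corollary \ref{tails}]
The first statement is Theorem \ref{upper} applied to $Y^\theta$. The second follows from $0\leq\mathrm{Var}(|Y|)=\mu+b_2-b_1$. Finally, let $\lambda\geq0$ and $\theta=1-e^{-\lambda}$, so that $\lambda-\lambda^2/2\leq\theta\leq\lambda$. Then
\[ \E\big[e^{-\lambda|Y|}\big]=\P[Y^\theta=\emptyset]\leq e^{-\theta\mu+\theta^2b/2}\leq e^{-\lambda\mu+\lambda^2(\mu+b)/2}. \]
Apply Markov's inequality with $\lambda=t/(\mu+b)$.
\end{proof}

\section{Applications to random graphs}\label{graphs}

\subsection{Triangles in random graphs}

Let $\mathcal G(n,p)$ be the binomial random graph and let $Y$ be its set of triangles. Then $Z$ is the random $3$-uniform hypergraph in which each triple is present independently with probability $1-e^{-p^3}$.

\begin{proposition}\label{triangles}
For every down-set $\D$ of $3$-uniform hypergraphs on $n\ge 4$ labelled vertices,
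\[ \P[Y\in\D]\leq e^{n^4p^5/2}\,\P[Z\in\D]. \]
If $12np^3\leq1$, then also $\P[Y\in\D]\geq e^{-2n^4p^5}\,\P[Z\in\D]$.
\end{proposition}

\begin{proof}
Join two triangles when they share an edge. Then $\delta=(3n-8)p^3$, $b_1=\binom n3(3n-8)p^6$ and $b_2=12\binom n4p^5$. Hence $b\leq n^4p^5$, and we may apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

For $p=o(n^{-1/2})$ the error is of smaller order than the expected number of triangles. Large deviations at that scale may therefore be computed in the independent model. Here is an example.

\begin{proposition}
Fix $c>0$, let $p=cn^{-2/3}$, and let $x\in(0,1)$ solve $2x=c^3(1-x)^3$. Then
\[ \ln\P\big[\text{no two triangles of }\mathcal G(n,p)\text{ share a vertex}\big]=-\Big(\frac{c^3}6+\frac{2x}3+\ln(1-x)\Big)n+O(n^{2/3}). \]
\end{proposition}

\begin{proof}
By Proposition \ref{triangles} we may replace $Y$ by $Z$ at a cost of $O(n^{2/3})$. For $Z$ the probability equals
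\[ e^{-\binom n3p^3}\sum_{0\leq k\leq n/3}\frac{n!}{(n-3k)!\,k!\,6^k}\,\big(e^{p^3}-1\big)^k . \]
By Stirling's formula, the $k$-th term of the sum is $\exp\big(ng(3k/n)+O(\ln n)\big)$, where
\[ g(y)=-\frac{2y}3-(1-y)\ln(1-y)-\frac y3\ln\frac{2y}{c^3}. \]
The function $g$ is concave and $g'(x)=0$, so its maximum is $g(x)=-2x/3-\ln(1-x)$. Since $\binom n3p^3=c^3n/6+O(1)$, the result follows.
\end{proof}

\subsection{Copies and induced copies of a fixed graph}

A graph $H$ with $h\geq3$ vertices and $\ell$ edges is \emph{strictly $1$-balanced} if every proper subgraph with $j\geq2$ vertices and $i$ edges satisfies $i(h-1)<(j-1)\ell$. Cliques and cycles are examples. Let $V$ be the set of copies of $H$ in $K_n$. Let $Y$ consist either of the copies that are present in $\mathcal G(n,p)$, or of those that are present as induced subgraphs. In the second case the events are in general not monotone.

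\begin{proposition}
Fix $c>0$ and a strictly $1$-balanced graph $H$, and let $p=cn^{-(h-1)/\ell}$. There is a constant $C=C(H,c)$ such that, for large $n$, for either choice of $Y$, and for every non-empty down-set $\D$,
\[ \big|\ln\P[Y\in\D]-\ln\P[Z\in\D]\big|\leq Cn^{1-1/\ell}. \]
\end{proposition}

\begin{proof}
Join two copies when they share at least two vertices. This is a dependency graph, because the event attached to a copy is determined by the pairs inside its vertex set. Each $p_v$ is $O(n^{1-h})$, so $\mu=O(n)$, $\delta=O(1/n)$ and $b_1=O(1)$.

Two distinct copies that share $j\geq2$ vertices and $i$ edges meet in a proper subgraph of $H$, so $i(h-1)\leq(j-1)\ell-1$. Such pairs contribute
\[ O\big(n^{2h-j}p^{2\ell-i}\big)=O\big(n^{2-j+i(h-1)/\ell}\big)=O\big(n^{1-1/\ell}\big) \]
to $b_2$. Now apply Theorems \ref{upper} and \ref{lower}.
\end{proof}

In this range, therefore, every decreasing property has the same exponential rate, at speed $n$, as it has for independent copies, whenever that rate exists. This covers, for instance, the lower tails of the largest number of vertex-disjoint copies and of the largest connected cluster of copies.

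\section{Remarks}

The proofs use Definition \ref{dep} only when $A$ is a single vertex or an edge. The case of an edge cannot be dispensed with, so Theorem \ref{upper} fails for the weaker dependency graphs of the local lemma. To see this, take $n$ disjoint cliques of size $k$, with all $p_v=1/n$. With probability $k^{-3}$, let the indicators in each clique be equal, with distinct cliques independent. Otherwise let all the indicators be independent. Each $Y_v$ is then independent of the family of its non-neighbours. As $n\to\infty$ we have $\mu=k$ and $b\to(k-1)/k^2$, while $\liminf\P[Y=\emptyset]\geq k^{-3}/e$. For large $k$ this is far greater than $e^{-\mu+b/2}$.

The restriction to decreasing functions is also necessary. If $k\geq2$ events coincide and have probability $p\to0$, then $b\to0$, but $\P[Y=V]/\P[Z=V]\to\infty$.

Finally, we do not know whether \eqref{janson} holds, without the term $b_1$, for all hypergraph-correlated indicators. Example \ref{prism} shows that a proof would have to use more than their dependency graph.

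\end{document}
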